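# Identifiability of oncogenetic networks with hidden converging pathways

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Oncogenetic trees explain the co-occurrence of genetic alterations by hidden precursor events, but they cannot describe an event that is reached along different routes. We extend the model to binary normal networks. In these networks an event may have two parents, neither an ancestor of the other, and every hidden event has a child that depends on it alone. Either parent can trigger a converging event, and both together are more effective than one. We determine exactly which of these networks can be distinguished by the distribution of the observed alterations. Two networks can produce the same distribution if and only if they differ by switching copies of one seven-vertex configuration. The result needs no genericity assumption and no bound on the number or nesting of convergences. Given the network, the parameters are identifiable precisely when a certain four-cycle is absent, and they then have closed forms. If effect sizes and alteration frequencies are bounded below, and the number of convergences fed by one unbroken path is bounded, the network is recovered up to the switches in polynomial time from a sample logarithmic in the number of alterations.

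*Keywords*: Converging pathways; Hidden variables; Identifiability; Normal network; Oncogenesis.

## 1. INTRODUCTION

A solid tumour is usually examined once, so the routes by which its alterations arose must be inferred by comparing patients. Desper et al. (1999) replaced the linear progression scheme of Fearon and Vogelstein (1990) by a probabilistic tree. In the variant of Desper et al. (2000), the alterations are the leaves and the inner vertices are hidden precursors. Von Heydebreck et al. (2004) showed that this model is identifiable and has closed-form likelihood estimates on a given binary tree. It is also the multicast loss model of Cáceres et al. (1999) and Duffield et al. (2002).

Von Heydebreck et al. ended by asking whether trees are adequate. Tumours with different early changes may share a late one, and a tree cannot express this. They hesitated to enlarge the model, because a larger model would be harder to reconstruct. With hidden events the difficulty is more basic than sample size: different networks might generate exactly the same data.

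Later progression models allow several parents (Beerenwinkel et al., 2007; Ramazzotti et al., 2015), but their vertices are measured alterations. Guarantees for hidden noisy-OR causes concern two-layer networks (Halpern and Sontag, 2013; Jernite et al., 2013; Arora et al., 2017). The closest results come from phylogenetics. Networks with disjoint cycles are identifiable under standard substitution models, apart from features of triangles. This was shown for generic parameters by Gross et al. (2021) and throughout a natural parameter space by Brits et al. (2026). Allman et al. (2025) used gene tree frequencies to treat galled networks with sufficiently long cycles. In these networks each convergence closes a cycle containing no other convergence. Normal networks (Willson, 2010) allow convergences to feed into further convergences. They can be reconstructed from the small trees they display (Linz and Semple, 2020; Francis and Semple, 2025), and they are identifiable in a model in which long sequence blocks follow individual trees (Francis and Moulton, 2018). A tumour profile supplies only one bit at each leaf, and no displayed tree is observed.

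In this article we solve the identifiability problem for the oncogenetic process on binary normal networks, assuming that either parent can trigger a converging event and that two are more effective than one. The only ambiguity in the network is the interchange of two converging events in a configuration that we call a crown (Theorem 4.1). We also determine when the parameters are identifiable (Theorem 4.2). Under explicit regularity bounds we give finite-sample guarantees, both for a direct algorithm and for maximum likelihood (Theorem 4.3). To our knowledge, this is the first such classification for a single-character model that holds at every admissible parameter value and allows convergences nested to arbitrary depth.

The proof starts from the effect known as explaining away (Wellman and Henrion, 1993). When a converging event has occurred, evidence for one parent lowers the probability of the other. We show that this effect can always be exposed, whatever the rest of the network does, and that it reveals an order in which the network can be taken apart.

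## 2. THE MODEL

We consider a directed acyclic graph with a single root $r$ and a set $L$ of $n\ge2$ labelled leaves, which represent the alterations. The root has one or two children, and every other inner vertex has two. A vertex other than $r$ has either one parent, and is called *private*, or two, and is called a *junction*. Leaves may be junctions. Each vertex counts as its own ancestor and descendant. We call the graph a *network* if

* **(N1)** every inner vertex has a private child;
* **(N2)** neither parent of a junction is an ancestor of the other.

These are the binary normal networks of phylogenetics, with the edge below each reticulation contracted. Networks that differ only in the names of inner vertices are regarded as equal.

The events $X_v\in\{0,1\}$ form a Bayesian network with $X_r=1$. For a private vertex $v$,
$$P(X_v=1\mid X_{Par(v)}=i)=f^v(i)=p_v\,i,\qquad 0<p_v<1. \tag{2.1}$$
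For a junction $h$ with parents $u,w$, we have $P(X_h=1\mid X_u=i,X_w=j)=f^h(i,j)=f_{ij}$, where
$$f_{00}=0,\qquad 0<f_{10}<f_{11}<1,\qquad 0<f_{01}<f_{11}. \tag{2.2}$$
Each junction has its own table. Only the leaves are observed.

Without junctions this is the binary oncogenetic tree. Condition (2.2) covers independently acting routes, or noisy-OR, where $f_{11}=f_{10}+f_{01}-f_{10}f_{01}$. It covers synergy between routes. It also covers the additive rule $f_{11}=f_{10}+f_{01}$, which is the usual phylogenetic network model for an irreversible two-state character.

The edges into private vertices form a forest. We call its directed paths *private paths* and its components *pathways*. The top vertex of a pathway, its *head*, is the root or a junction. The *markers* $M(v)$ of $v$ are the leaves that can be reached from $v$ by a private path, with $M(a)=\{a\}$ for a leaf. By (N1), $M(v)\ne\emptyset$. An inner vertex is a *fork* if it has two private children and an *exit* if it has a junction child. By (N2), the root is not an exit.

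Two small configurations will matter. In both, $t$ is a fork with children $u$ and $w$.

* A **diamond** has a junction with parents $u$ and $w$.
* A **crown** has private paths $t\to u\to u'$ and $t\to w\to w'$, a junction $h$ with parents $u,w'$, and a junction $h'$ with parents $u',w$.

*Switching* a crown gives $h$ the parents of $h'$ and vice versa. This changes the descendants of $u'$ and $w'$ only, and these two vertices are parents of no other junction. The result is therefore again a network. Distinct crowns share no exits and can be switched independently. We call two networks *equivalent* if one arises from the other by switching some of its crowns.

For a set $S$ of leaves, let $X_S=\prod_{a\in S}X_a$ and
$$F(S)=P(X_S=1),\qquad \theta(a\mid S)=P(X_a=1\mid X_S=1).$$
Unions are written by juxtaposition, as in $F(xyZ)$.

It is convenient to take independent uniform variables $\omega_v$ on $[0,1]$ and to set $X_v=1$ when $\omega_v<f^v(X_{Par(v)})$. Then $X_v$ depends only on the $\omega$-variables of the ancestors of $v$, and is decreasing in each. We use the inequality of Harris (1960): decreasing events in independent variables are non-negatively correlated.

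For $x\in M(v)$ we have $X_x=X_v\xi_{v,x}$. Here $\xi_{v,x}$ indicates that $\omega_q<p_q$ for all $q\ne v$ on the private path from $v$ to $x$. Put $\pi(v,x)=E\xi_{v,x}$.

For $0<\lambda\le1/3$, a model is *$(\lambda,\Delta)$-regular* if the following hold:

* all $p_v,f_{10},f_{01},f_{11}$ lie in $[\lambda,1-\lambda]$;
* $f_{11}-f_{10}\ge\lambda$ and $f_{11}-f_{01}\ge\lambda$ at every junction;
* $F(a)\ge\lambda$ for every leaf;
* no private path contains more than $\Delta$ exits.

Every model is regular for some $\lambda$ and $\Delta$. The following properties are immediate from the definitions and Harris's inequality.

* **(P1)** If $x\in M(v)$, every ancestor of $x$ lies on the private path from $v$ to $x$ or is an ancestor of $v$. Hence no marker of one parent of a junction descends from the other parent. A leaf in the pathway of $v$ descends from $v$ only if it is a marker of $v$.
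* **(P2)** The numbers $P(X_v=1)$, $\pi(v,x)$ and $\theta(a\mid S)$ are at least $\lambda$, and $F(S)\ge\lambda^{|S|}$. Each step up a private path multiplies $\pi(\cdot,x)$ by at most $1-\lambda$, and so decreases it by at least $\lambda^2$.
* **(P3)** If $v\ne r$, every event determined by the non-descendants of $v$ leaves conditional probability at least $\lambda$ for $X_v=0$. This holds because $\omega_v\ge1-\lambda$ forces $X_v=0$.

## 3. RECONSTRUCTION OF THE NETWORK

We now recover a $(\lambda,\Delta)$-regular network from the numbers $F(S)$. We record a lower bound for every gap and every denominator, since these will be needed for finite samples.

### 3.1 Ordering the alterations

Let $c\ne r$ and $a\in M(c)$, and suppose that no leaf of $S$ descends from $c$. Then
$$\theta(a\mid S)=\pi(c,a)\,E\{f^c(X_{Par(c)})\mid X_S=1\}\le\pi(c,a)\max f^c. \tag{3.1}$$
Equality holds if $S$ contains a marker of each parent of $c$ other than $r$. If some parent $s\ne r$ has no descendant in $S$, then (P2) and (P3) show that the two sides differ by at least $\lambda^3$.

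For $K\subseteq L$, let $G_K$ be the set of ancestors of the leaves in $K$. We call $K$ *closed* if every vertex of $G_K$ has a marker in $K$. The set $L$ is closed. If $K$ is closed and $|K|\ge2$, we call $a\in K$ *removable* if $K\setminus\{a\}$ is closed.

For such $K$ and any $a\in K$, the vertices $v$ with $M(v)\cap K=\{a\}$ form a private path $C$, running from some vertex $c$ down to $a$. Every vertex of $G_K\setminus C$ has a marker in $K\setminus\{a\}$.

The root is not on $C$. Otherwise $C$ would contain every vertex of $G_K$ in the root's pathway. The other leaves of $K$ would then lie below junctions, and a topmost junction of $G_K$ would have both parents on $C$, contrary to (N2).

A child of a vertex of $C$ that lies in $G_K\setminus C$ must be a junction, because a private child would contribute a second marker in $K$. Consequently,
$$a\text{ is removable}\iff\text{no vertex of }C\text{ has a junction child in }G_K. \tag{3.2}$$
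A removable leaf always exists. Among the pathways that meet $K$, take one whose head is an ancestor of none of the other heads, and take any leaf of $K$ in it.

Removability can be read from the data. With $R,S,T$ ranging over subsets of $K\setminus\{a\}$, put
$$\Gamma_K(a)=\max_{|S|\le2\Delta+2}\theta(a\mid S)\;-\;\max_{|T|\le2}\ \min_{|R|\le2\Delta+2}\theta(a\mid TR). \tag{3.3}$$
If $a$ is removable, no other leaf of $K$ descends from $c$. Taking for $T$ one marker of each parent of $c$, we obtain $\Gamma_K(a)=0$ from (3.1). If $a$ is not removable, then $\Gamma_K(a)\ge\lambda^{2\Delta+7}$. This is the main step, and it is proved in Proposition A.1.

By repeatedly deleting a removable leaf, we obtain an order $a_1,\dots,a_n$ in which every set $K_i=\{a_1,\dots,a_i\}$ is closed.

### 3.2 Recovering the pathways

In this order, the first descendant of any vertex $v$ is a marker of $v$. Indeed, if that descendant is $a_i$, then the closed set $K_i$ contains a marker of $v$, and this marker can only be $a_i$. In particular, $a_1$ lies in the root's pathway.

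For $i\ge2$, let $a=a_i$, and let $c$ be the vertex defined in Section 3.1 for $K=K_i$. Let $T^*\subseteq K_{i-1}$ consist of the first markers of the parents of $c$ other than $r$. List the subsets of $K_{i-1}$ with at most two elements in colexicographic order. This order starts with $\emptyset$, compares last elements first, and puts $\{y\}$ before the pairs ending in $y$.

We claim that $T^*$ is the first set $T$ that maximizes $\theta(a\mid T)$, and that every earlier set falls short by at least $\lambda^3$. By (3.1), it suffices to check that an earlier set contains no descendant of some parent of $c$ other than $r$. This is clear if $|T^*|\le1$. Otherwise let $T^*=\{x,y\}$, with $x\in M(u)$ preceding $y\in M(w)$. An earlier set may lie entirely before $y$, and then it has no descendant of $w$. If not, it consists of $y$ and at most one leaf before $x$, and by (P1) it has no descendant of $u$.

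We can therefore find $T^*$ and place $a$:

* If $T^*=\emptyset$, then $a$ lies in the root's pathway.
* If $T^*=\{x\}$, then $a$ lies in the pathway of $x$.
* If $T^*=\{x,y\}$, then $a$ is the first leaf of a new pathway. Its head is a junction whose parents have the markers $x$ and $y$.

Within a pathway we proceed as for trees (Desper et al., 2000). If the private paths to $x$ and $x'$ separate at the fork $t$, then
$$\theta(x\mid x')=\pi(t,x). \tag{3.4}$$
For fixed $x$, distinct values of (3.4) differ by at least $\lambda^2$. Their upper level sets, with $x$ added, are the marker sets of the forks above $x$ in its pathway. This gives all sets $M(v)$. The root is a fork if and only if $\theta(x\mid x')=F(x)$ for some pair in its pathway. Otherwise the difference is at least $\lambda^2$ for all such pairs.

Next, consider a junction $h$ with parents $u,w$ and known markers $b\in M(h)$, $x\in M(u)$, $y\in M(w)$. Let $x'$ be a leaf in the pathway of $x$. By (P1) and (3.1), $\theta(b\mid x'y)=\theta(b\mid xy)$ if $x'\in M(u)$, and $\theta(b\mid x'y)\le\theta(b\mid xy)-\lambda^3$ otherwise. This determines $M(u)$, and likewise $M(w)$.

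The non-root vertices with a given marker set form a private path, which we call a *segment*. Its lowest vertex is a leaf or a fork, and all its other vertices are exits. We now know the *skeleton* of the network: the segments, their arrangement into pathways, the degree of the root, and the two segments to which each junction is attached. The skeleton determines which heads are ancestors of which. It remains to find the order of the exits on each segment.

### 3.3 Locating the exits

Fix a marker for each segment. Let $h,u,w,b,x,y$ be as above, with $x$ and $y$ the fixed markers. We call $\alpha=\pi(u,x)$ and $\beta=\pi(w,y)$ the *positions* of $h$ on its two segments. Lower exits have larger positions.

Write $g_{ij}=f_{ij}\pi(h,b)$. Then $g_{11}=\theta(b\mid xy)$ is known. The numbers $g_{10}$, $g_{01}$, $g_{11}-g_{10}$ and $g_{11}-g_{01}$ are all at least $\lambda^2$.

If no leaf of $Z$ descends from $u$, then $P(X_u=1\mid X_{yZ}=1)=\theta(x\mid yZ)/\alpha$. Hence
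$$\theta(b\mid yZ)=g_{01}+(g_{11}-g_{01})\,\theta(x\mid yZ)/\alpha. \tag{3.5}$$
Furthermore, $X_b,X_x,X_y$ are independent given $(X_u,X_w)$. With $m_{ij}=P(X_u=i,X_w=j)$, this gives
$$\begin{aligned}\Psi_h(A,B)&:=E\{X_b(1-X_x/A)(1-X_y/B)\}\\&=g_{10}m_{10}\Big(1-\frac\alpha A\Big)+g_{01}m_{01}\Big(1-\frac\beta B\Big)+g_{11}m_{11}\Big(1-\frac\alpha A\Big)\Big(1-\frac\beta B\Big).\end{aligned} \tag{3.6}$$
Here $m_{10},m_{01}\ge\lambda^2$ by (P2) and (P3). Setting $A=\alpha$ shows that one position determines the other:
$$\beta=\frac{F(by)-F(bxy)/\alpha}{F(b)-F(bx)/\alpha}. \tag{3.7}$$
The denominator equals $g_{01}m_{01}\ge\lambda^4$.

We call $h$ *short* if its two segments begin at the two children of one fork, and *long* otherwise. The skeleton tells us which case holds.

**Long junctions.** Proposition A.2 constructs from the skeleton a set $Z$ of at most two leaves, none descending from $u$ or $w$, such that
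$$\max\{\theta(x\mid yZ)-\theta(x\mid y),\ \theta(y\mid xZ)-\theta(y\mid x)\}\ge\lambda^6. \tag{3.8}$$
By symmetry, suppose that the first difference is the larger. Applying (3.5) to $Z$ and to $\emptyset$ gives
$$\alpha=\theta(x\mid y)+\{g_{11}-\theta(b\mid y)\}\,\frac{\theta(x\mid yZ)-\theta(x\mid y)}{\theta(b\mid yZ)-\theta(b\mid y)}. \tag{3.9}$$
The denominator is at least $\lambda^8$. Together with (3.7), this determines both positions of a long junction.

**Two junctions on one segment.** For any two junctions attached to the same segment, we can compute the larger of their positions there, without knowing to which junction it belongs. To see this, let $h$ be attached at $u$, and let $h'$ be attached at a lower vertex $u'$. Let $w,w'$ be their other parents. Let $b,b',y,y'$ be markers of $h,h',w,w'$, and put $\alpha'=\pi(u',x)$.

By (N2), $h'$ is not an ancestor of $h$. If $h$ is an ancestor of $h'$, then $w'$ descends from $h$ and lies in a different pathway from $u'$. So if one of the two junctions descends from the other, it is the lower one and it is long, and its position is already known. If both junctions are long, both positions are known.

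In the remaining case, neither junction descends from the other and at least one is short. By (P1), no leaf of $Y=\{y,y'\}$ descends from $u'$, $h$ or $h'$. Put
$$D=\theta(b\mid xy)-X_b,\qquad D'=\theta(b'\mid xy')-X_{b'},$$
and write $E_Y$ and $P_Y$ for expectation and probability given $X_Y=1$.

Given $X_Y=1$ and $(X_u,X_{u'})$, the variables $D,D'$ are independent. Their means are $d(1-X_u)$ and $d'(1-X_{u'})$, with constants $d,d'\ge\lambda^2$. Since $X_u=0$ implies $X_{u'}=0$,
$$E_YD=d\,P_Y(X_u=0),\quad E_YD'=d'P_Y(X_{u'}=0),\quad E_Y(DD')=dd'P_Y(X_u=0).$$
Also $P_Y(X_{u'}=1)=\theta(x\mid Y)/\alpha'$. Hence $\alpha'$ solves the following equation in $A$, which is symmetric in the two junctions:
$$E_Y(DD')\,\{1-\theta(x\mid Y)/A\}=E_YD\;E_YD'. \tag{3.10}$$

If the lower junction $h'$ is short, then no leaf of $Y$ descends from $u$, so $E_Y(DD')\ge\lambda^5$ by (P3). Equation (3.10) can then be solved for $\alpha'$, with a denominator of at least $\lambda^6$. This settles the case of two short junctions.

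If exactly one junction is long, we substitute its known position for $A$. The equation holds if that junction is the lower one. Otherwise the short junction is the lower one, the two sides differ by at least $\lambda^5\cdot\lambda\cdot\lambda^2$, and we solve for $\alpha'$.

All formulas in this subsection involve $F(S)$ only for $|S|\le4$.

### 3.4 Ordering the exits

Suppose that a segment carries $k\ge2$ junctions with positions $\alpha_1<\dots<\alpha_k$. For each junction we can compute $\min_{j\ne i}\max(\alpha_i,\alpha_j)$. This equals $\alpha_i$ for $i\ge2$, and $\alpha_2$ for $i=1$. So we know which two junctions are at the top, and we know the order of all the others.

Let $h,h'$ be the top two. If one of them is long, we compare its position with $\alpha_2$, and this decides their order.

Otherwise both are short, and both are also attached to the sibling segment. Let $A$ and $B$ be the larger of their positions on the first and on the second segment. In (3.6), all terms of $\Psi_h(A,B)$ are non-negative. The sum is zero if $h$ is below $h'$ on both segments, and is at least $\lambda^5$ otherwise. The same holds with $h$ and $h'$ interchanged.

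If either sum vanishes, the order is decided. If neither does, the two junctions occur in opposite orders on the two segments. Should they not be the top two on the sibling segment, their order there is already known, and we reverse it. Should they be the top two on both segments, they form a crown. The two possibilities then differ by its switch, and we choose one by a fixed rule.

This completes the reconstruction. It uses only the numbers $F(S)$ with $|S|\le2\Delta+5$, and it returns a network equivalent to the true one.

## 4. RESULTS

**THEOREM 4.1** *Let $N$ and $N'$ be networks on the same leaves, satisfying (N1) and (N2). There are parameters satisfying (2.1) and (2.2) for which they have the same leaf distribution if and only if they are equivalent. In particular, a network without crowns is determined among all networks by its leaf distribution, at every parameter value. These statements remain true if all junction rules are required to be noisy-OR, or all to be additive.*

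*Proof.* Suppose that the leaf distributions agree. Choose $\lambda$ and $\Delta$ for which both models are regular. The procedure of Section 3 returns a network equivalent to both, so $N$ and $N'$ are equivalent.

For the converse, set $p_u=p_{u'}=p_w=p_{w'}=1/2$ in each crown to be switched. Give both of its junctions the noisy-OR table
$$(f_{10},f_{01},f_{11})=(3/5,\,1/2,\,4/5),$$
where the first index refers to the parent that is a child of $t$.

Given $X_t=1$, we have $P(X_u=1\mid X_{u'}=0)=1/3$, and likewise for $w$. Given also $(X_{u'},X_{w'})$, the variables $X_h$ and $X_{h'}$ are therefore independent. Each equals 1 with probability $1/5$, $3/5$ or $4/5$, according as $X_{u'}+X_{w'}$ is 0, 1 or 2. So the conditional law of $(X_{u'},X_{w'},X_h,X_{h'})$ given $X_t$ is unchanged by the switch.

The crown receives no input other than $X_t$, and $u,w$ have no children outside it. Hence the leaf distribution is unchanged. For additive rules, the table $(3/10,1/5,1/2)$ gives the probabilities $1/10$, $3/10$, $1/2$, and the same argument applies. ∎

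A network with $k$ crowns thus has exactly $2^k-1$ possible competitors. A tree has none, so no network with a junction can imitate a binary oncogenetic tree satisfying (2.1).

Neither (N1) nor (N2) can simply be dropped. Consider the following graphs on two leaves $a,b$.

* The graph with edges $r\to u$, $r\to b$, $u\to a$, $u\to b$ violates only (N2).
* The graph in which $r$ has children $u,w$, each a parent of both leaves, violates only (N1).

In both, $F(a)F(b)<F(ab)<\min\{F(a),F(b)\}$ for all parameters. The same distribution is produced by the tree with one hidden event of probability $F(a)F(b)/F(ab)$ and leaf parameters $F(ab)/F(b)$ and $F(ab)/F(a)$.

**THEOREM 4.2** *On a given network, the map from parameters satisfying (2.1) and (2.2) to leaf distributions is injective if and only if the network has no diamond. In that case all parameters are obtained in closed form from the numbers $F(S)$ with $|S|\le4$.*

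*Proof.* Suppose that there is no diamond. The positions of long junctions are given by (3.9) and (3.7). A short junction is attached below another exit on at least one of its segments, since otherwise it would form a diamond. Its position there is the larger of two positions, and so is known from Section 3.3. Equation (3.7) gives its other position.

These formulas hold for any choice of markers, so $\pi(v,x)$ is known for every exit $v$ and every $x\in M(v)$. For forks it is given by (3.4), and for the root it is $F(x)$. For a private vertex we then have $p_v=\pi(Par(v),x)/\pi(v,x)$ with $x\in M(v)$.

For a junction, $g_{11}=\theta(b\mid xy)$. Equation (3.5) with $Z=\emptyset$ gives $g_{01}$, because $\theta(x\mid y)/\alpha\le1-\lambda$ by (P3). We obtain $g_{10}$ symmetrically. Division by $\pi(h,b)$ gives the table.

Now suppose that there is a diamond $t,u,w,h$, and let $u',w'$ be the private children of $u,w$. The seven parameters of $u,u',w,w',h$ affect the leaves only through the law of $(X_{u'},X_{w'},X_h)$ given $X_t=1$. The first two of these variables are independent, so this law is described by six numbers. A continuous map from a non-empty open subset of $\mathbb R^7$ into $\mathbb R^6$ cannot be injective. ∎

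### 4.1 Estimation from a finite sample

**THEOREM 4.3** *There is an absolute constant $C_0$ with the following property. Let $m$ tumours be drawn independently from a $(\lambda,\Delta)$-regular model, where $\lambda$ and $\Delta$ are known, and let $0<\eta<1$.*

*(a) If $m\ge\lambda^{-C_0(\Delta+1)}\log(n/\eta)$, an algorithm using $m\,n^{O(\Delta+1)}$ arithmetic operations returns a network equivalent to the true one with probability at least $1-\eta$.*

*(b) If $m\ge\lambda^{-C_0(\Delta+1)}\,n\log(n/\eta)$, then with probability at least $1-\eta$ every maximizer of the likelihood over all $(\lambda,\Delta)$-regular models has a network equivalent to the true one.*

*Proof.* (a) Run the procedure of Section 3 with relative frequencies in place of $F$. Its tests distinguish zero from a value at least as large as one of the recorded gaps. We put each threshold at half that gap. In (3.8) we take the empirically larger difference, whose true value is at least $\lambda^6/2$ once the errors are small enough.

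Each quantity tested is formed from frequencies by maxima, minima and arithmetic expressions of bounded size. All denominators and gaps are at least $\lambda^{O(\Delta+1)}$. So there is an absolute constant $C_1$ for which every test is answered correctly whenever all $F(S)$ with $|S|\le2\Delta+5$ are known to within $\delta=\lambda^{C_1(\Delta+1)}$.

By Hoeffding's inequality, this fails with probability at most $2(n+1)^{2\Delta+5}e^{-2m\delta^2}$, which is at most $\eta$ for a suitable $C_0$. The operation count is dominated by computing these frequencies and evaluating (3.3).

(b) We use the standard covering argument for likelihood ratios. Let $P$ be the true leaf distribution. Call a regular model *wrong* if its network is not equivalent to the true one. Every wrong model has total variation distance greater than $\delta$ from $P$. Otherwise the procedure in (a), applied to the exact frequencies of $P$, would return a network equivalent to both.

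The Hellinger affinity of a wrong distribution $Q$ with $P$ is therefore at most $e^{-\delta^2/2}$. Markov's inequality, applied to the square root of the likelihood ratio, gives
$$P\Big\{\prod_{j=1}^m\frac{Q(\mathbf x_j)}{P(\mathbf x_j)}\ge e^{-m\delta^2/4}\Big\}\le e^{-3m\delta^2/8},\tag{4.1}$$
where $\mathbf x_1,\dots,\mathbf x_m$ are the observed profiles.

A network with $k<n$ junctions has $2k$ exits and $n-k-1$ forks, and hence at most $3n$ vertices. So there are $\exp\{O(n\log n)\}$ networks. Changing each parameter of a regular model by at most $\varepsilon=\lambda\delta^2/(12n)$ multiplies the probability of a profile by at most $(1+\varepsilon/\lambda)^{3n}\le e^{\delta^2/4}$.

Choose $\exp\{O(n\log(n/\varepsilon))\}$ wrong models so that every wrong model is within $\varepsilon$ of a chosen one on the same network. If some wrong model is at least as likely as the truth, then the event in (4.1) occurs for a chosen model. A union bound completes the proof. ∎

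## 5. DISCUSSION

Hidden precursors remain recoverable when pathways converge. Within the class studied here, profiles taken at a single time determine the hidden events and the routes between them, up to the crown switches. Because inequivalent networks have disjoint sets of distributions, likelihood over the regular models selects the correct number of convergences without a penalty term.

Several ingredients have precedents. Markers play the role of the anchors of Halpern et al. (2015). The search over small conditioning sets in (3.3) resembles the neighbourhood tests of Bresler et al. (2013) for observed Markov random fields. Crowns are related to the near-sibling reticulations that obstruct reconstruction from displayed triples (Francis and Semple, 2025). The additive case of Theorem 4.1 is itself an identifiability theorem for all binary normal phylogenetic networks. It concerns an irreversible two-state character, so it does not contain the results cited above for nucleotide models.

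As for trees, independent false negatives do no harm. They multiply the rule at each leaf by a detection probability, which preserves (2.1) and (2.2). The network is therefore still identified when these rates are unknown, although the leaf parameters then include them. False positives are not covered. Nor are junctions with three or more parents, junctions that require both parents, or negatively correlated subtypes.

Theorem 4.3 describes how the required sample grows, and its constants are not intended for a series of a few hundred cases. The admissible $\lambda$ may also decrease with $n$, as it must for trees. We do not know whether the exponential dependence on $\Delta$ is necessary. It enters only through the test (3.3). Once the alterations have been ordered, frequencies of at most four alterations suffice.

## APPENDIX A

**PROPOSITION A.1** *Let $K$ be closed with $|K|\ge2$. If $a\in K$ is not removable, then $\Gamma_K(a)\ge\lambda^{2\Delta+7}$.*

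*Proof.* We work in the Bayesian network on $G_K$, with $C$ and $c$ as in Section 3.1. By (3.2), there are vertices $v_1,\dots,v_j$ of $C$ with junction children $h_1,\dots,h_j$ in $G_K$, where $1\le j\le\Delta$. We list all such vertices, and we let $v=v_1$ be the lowest. Let $w_i$ be the other parent of $h_i$, and put $w=w_1$. By (N2), no $w_i$ lies on $C$.

Choose a marker in $K\setminus\{a\}$ for each parent of $c$, each $h_i$ and each $w_i$. These markers form a set $R$ with $|R|\le2\Delta+2$.

*The conditional law on $C$.* Condition on the states of all vertices of $G_K\setminus C$, and suppose that the parents of $c$ and all $h_i$ are in state 1. The conditional law of the states on $C$ is proportional to
$$\nu_0(\cdot)\prod_{i=1}^j f^{h_i}(X_{v_i},X_{w_i}),\tag{A.1}$$
where $\nu_0$ is their law given only that the parents of $c$ are in state 1. Let $\nu$ be the law (A.1) when all $X_{w_i}=1$, and put $\kappa=\nu(X_a=1)$. The event $X_R=1$ forces all the states just named, so
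$$\theta(a\mid TR)=\kappa\qquad\text{for every }T\subseteq K\setminus\{a\}.\tag{A.2}$$
The product in (A.1) is largest when $X_a=1$. Hence $\kappa\ge\nu_0(X_a=1)\ge F(a)\ge\lambda$.

Since $f_{00}=0$, the function $f^{h_i}(s,0)$ of $s\in\{0,1\}$ is a positive constant times $s\,f^{h_i}(s,1)$. So, for arbitrary states of the $w_i$, the law (A.1) is $\nu$ conditioned on $X_{v_i}=1$ for those $i$ with $X_{w_i}=0$. The event $X_a=1$ implies all these conditions. Its conditional probability is therefore always at least $\kappa$.

Next, $\nu(X_v=0)\ge\lambda^2$. If a vertex of $C$ above $v$ is in state 0, then $X_v=0$. Given that there is no such vertex, $X_v=0$ has probability
$$\frac{(1-q)f_{01}}{(1-q)f_{01}+qf_{11}}\ge\lambda^2,$$
where $q=\max f^v\le1-\lambda$ and the table is that of $h_1$. Since $v$ is the lowest of the $v_i$, we have $\kappa=\nu(X_v=1)\,\pi(v,a)$. It follows that
$$\pi(v,a)\ge\kappa+\lambda^3.\tag{A.3}$$

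*A better conditioning set.* Let $S$ consist of the markers chosen for the parents of $c$ and for the $h_i$, omitting those that belong to $M(w)$. The marker of $h_1$ is retained, since $w$ is not in the pathway of $h_1$. Suppose that $X_S=1$, and again condition on all states in $G_K\setminus C$.

If $X_w=0$, then $X_{h_1}=1$ forces $X_v=1$. Nothing in $G_K\setminus C$ depends on the part of $C$ strictly below $v$. So the conditional probability of $X_a=1$ is $\pi(v,a)$.

If $X_w=1$, we claim that the parents of $c$ and all $h_i$ are in state 1. This is clear for a vertex whose marker was retained. If the marker of a vertex $s$ was omitted, then $s$ and $w$ lie on one private path. The vertex $s$ cannot be strictly below $w$ on it: the $h_i$ are not private, and $w$ is not an ancestor of a parent of $c$, by (N2). So $X_w=1$ forces $X_s=1$, which proves the claim. The conditional probability of $X_a=1$ is thus at least $\kappa$.

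Together with (A.3), the two cases give
$$\theta(a\mid S)\ge\kappa+\lambda^3P(X_w=0\mid X_S=1).\tag{A.4}$$

*The probability in (A.4).* Let $H$ be the intersection of the following events:

* $X_v=1$;
* $X_z=1$, for each retained marker $z$ of a parent of $c$;
* $\omega_{h_i}<\lambda$ and $\xi_{h_i,z}=1$, for each retained marker $z$ of an $h_i$.

On $H$ all $v_i$ are in state 1, and therefore $X_S=1$. Harris's inequality gives $P(H)\ge\lambda^{3+2j}$.

The event $H$ does not depend on $\omega_w$. For the first condition this is (N2). For the second it follows from (P1), since $z\notin M(w)$ and $w$ is not an ancestor of a parent of $c$. For the third, $w$ is not on the private path from $h_i$ to $z$, because $z\notin M(w)$. Hence
$$P(X_w=0,\ X_S=1)\ge\lambda P(H)\ge\lambda^{2\Delta+4}.$$
Combining this with (A.2) and (A.4) proves the proposition. ∎

**PROPOSITION A.2** *Let $h$ be a long junction with parents $u,w$, and let $x\in M(u)$ and $y\in M(w)$. The skeleton determines a set $Z$ of at most two leaves, none descending from $u$ or $w$, for which (3.8) holds.*

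*Proof.* First suppose that $u$ and $w$ lie in one pathway, and let $t$ be the fork at which the private paths to them separate. Since $h$ is long, there is a leaf $z\in M(t)\setminus(M(u)\cup M(w))$. By (P1), it descends from neither $u$ nor $w$. By symmetry, assume that the path to $z$ leaves the path from $t$ to $u$ at a fork $s\ne t$. Then $Z=\{z\}$ gives
$$\theta(x\mid yZ)-\theta(x\mid y)=\pi(s,x)-\pi(t,x)\ge\lambda^2.$$

Now suppose that $u$ and $w$ lie in different pathways. By acyclicity and symmetry, we may assume that the head $g$ of the pathway of $u$ is not an ancestor of $w$. Then $g$ is a junction. Let $s,s'$ be its parents, choose markers $z\in M(s)$ and $z'\in M(s')$, and put $Z=\{z,z'\}\setminus M(w)$.

By (N2), $w$ is an ancestor of neither $s$ nor $s'$. So if $z\in M(w)$, then $s$ lies above $w$ on a private path, and $y\in M(s)$. The same holds for $z'$ and $s'$. It cannot hold for both, because neither of $s,s'$ is an ancestor of the other. Thus $Z\ne\emptyset$, and $Z\cup\{y\}$ contains markers of both $s$ and $s'$. By (P1), no leaf of $Z$ descends from $w$, and no leaf of $Z\cup\{y\}$ descends from $g$, or hence from $u$.

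Put $\varepsilon=P(X_sX_{s'}=0\mid X_y=1)$. Applying (3.1) with $c=g$ gives
$$\theta(x\mid yZ)-\theta(x\mid y)\ge\lambda^2\varepsilon.\tag{A.5}$$
If $\varepsilon\ge\lambda^3/2$, this proves (3.8).

Suppose instead that $\varepsilon<\lambda^3/2$. Let $\zeta$ be the product of those of $\pi(s,z)$ and $\pi(s',z')$ whose leaf belongs to $Z$. By (A.5), Bayes' rule and Harris's inequality,
$$P(X_Z=1\mid X_{xy}=1)\ge P(X_Z=1\mid X_y=1)\ge\zeta(1-\varepsilon).$$

On the other hand, assume without loss of generality that $z'\in Z$. We have
$$P(X_{s'}=0\mid X_x=1)=P(X_{s'}=0\mid X_g=1)\ge\lambda\,P(X_s=1,X_{s'}=0)\ge\lambda^3.$$
By (N2), $\xi_{s,z}$ and $\xi_{s',z'}$ are independent of each other and of $(X_s,X_{s'},X_x)$. Therefore $P(X_Z=1\mid X_x=1)\le\zeta(1-\lambda^3)$, and
$$\frac{\theta(y\mid xZ)}{\theta(y\mid x)}=\frac{P(X_Z=1\mid X_{xy}=1)}{P(X_Z=1\mid X_x=1)}\ge\frac{1-\lambda^3/2}{1-\lambda^3}\ge1+\frac{\lambda^3}{2}.$$
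Since $\theta(y\mid x)\ge\lambda$, the second difference in (3.8) is at least $\lambda^4/2\ge\lambda^6$. ∎
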